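\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\maxdet}{MAXDET}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\overline{\Phi}}
\newcommand{\eps}{\epsilon}

\title{Composable Core-sets for Determinant Maximization:\\
A Simple Algorithm That Is Optimal for Every Number of Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composable core-set summarizes each of the $m$ parts of a data set so that the union of the summaries contains a good solution. For determinant maximization, Local Search is known to give core-sets of size $k$ with approximation factor $O(k)^{2k}$. We improve this to $O(\min\{m,k\})^{2k}$, with the same size and for arbitrary partitions. The algorithm is deterministic, uses only greedy insertions and deletions, and does not need to know $m$. With core-sets of size $s\ge k$, it achieves
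\[
O\Big(\min\{m,k\}\cdot\min\Big\{m,\frac{s}{s-k+1}\Big\}\Big)^k .
\]
We prove that this is optimal up to $2^{O(k)}$ for every $m$ and every polynomial size $s$. Finally, for size $k$ and $m\ge k$, we show that the best factor is $k^{2k}$ up to an absolute constant.
\end{abstract}

\section{Introduction}
In the determinant maximization problem, the input is a finite set $P\subset\R^d$ together with an integer $k\le d$, and we look for $k$ points of $P$ whose Gram matrix has the largest determinant. We denote the optimum by $\maxdet_k(P)$. The problem asks for the mode of a determinantal point process, and is a standard way to select a diverse subset \cite{KT12}. It can be approximated within $e^{k+o(k)}$ in polynomial time \cite{Nik15}, and a factor $2^{\Omega(k)}$ is necessary unless $\mathrm{P}=\mathrm{NP}$ \cite{CM13}.

When the data is split into parts, for example among machines, one can use \emph{composable core-sets} \cite{IMMM14}. A mapping $c$ selects a small subset of each part without seeing the other parts, and we require that
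\begin{equation}\label{eq:composable}
\maxdet_k\Big(\bigcup_{i=1}^m P_i\Big)\le \alpha\cdot\maxdet_k\Big(\bigcup_{i=1}^m c(P_i)\Big).
\end{equation}

\paragraph{The known core-sets.}
Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR19} proved that Local Search gives core-sets of size $k$ with $\alpha=(2k(1+\eps))^{2k}$. Mahabadi and Vuong \cite{MV22} sharpened the analysis to $((1+\eps)k)^{2k}$, and to $k^{2k}$ for exact local optima. Spectral spanners give $\tilde O(k)^k$ with size $O(k\log k)$, and every core-set of polynomial size has $\alpha\ge k^{k-o(k)}$ \cite{IMOR20}.

This lower bound uses $\Omega(k)$ parts. It leaves open what is possible when there are fewer machines than points to select, and the guarantees above do not improve in that case. In fact, Local Search can lose $(k/4)^k$ even when $m=1$ (see Section~\ref{sec:alg}). In this paper we determine the best factor as a function of $k$, the size of the core-set, and the number of parts.

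\subsection{Our Contributions}
We call $c$ an \emph{$(\alpha,m)$-composable core-set} if \eqref{eq:composable} holds for all collections of at most $m$ point sets.

\paragraph{The Excursion algorithm.}
Our algorithm replaces the single swaps of Local Search by \emph{excursions}: it greedily inserts several points, and then greedily deletes as many. It is a variant of Mitchell's DETMAX heuristic for experimental design \cite{Mit74}. It has an accuracy parameter $0<\eps\le 1/40$, reads the points only through their inner products, and uses $|P|\cdot\mathrm{poly}(k,1/\eps)$ arithmetic operations and inner product queries.

\begin{theorem}\label{thm:main}
The Excursion algorithm gives a core-set of size $k$ for determinant maximization which, for all $m$ simultaneously, is $(\alpha,m)$-composable with
\[
\alpha=\min\big\{(15m)^{2k},\ (1+2\eps)^k k^{2k}\big\}.
\]
\end{theorem}

Thus a constant number of parts costs $2^{O(k)}$, as in the offline problem. For $m=k^{\delta}$ with $\delta<1$, the factor drops from $k^{2k}$ to $2^{O(k)}k^{2\delta k}$. The proof gives slightly more: $m$ may be replaced by $e^h$, where $h$ is the entropy of the distribution of an optimal solution among the parts.

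\paragraph{Larger core-sets.}
The same algorithm can keep $s\ge k$ points. Throughout the paper we write
\[
\mu=\min\{m,k\},\qquad \nu=\min\Big\{m,\frac{s}{s-k+1}\Big\},
\]
so that $1\le\nu\le\mu$.

\begin{theorem}\label{thm:size}
For every $s\ge k$, the Excursion algorithm gives a core-set of size at most $s$ which is $((900\mu\nu)^k,m)$-composable for all $m$ simultaneously.
\end{theorem}

In particular, size $2k$ gives the factor $O(\min\{m,k\})^k$.

\paragraph{Lower bounds.}
The dependence on all three parameters is optimal, regardless of running time.

\begin{theorem}\label{thm:lower}
For every $\beta\ge1$ there is $\kappa_\beta>0$ with the following property. If $k\le s\le\max\{k,2^{k/m}\}^\beta$, then every $(\alpha,m)$-composable core-set of size $s$ in $\R^k$ has $\alpha\ge(\kappa_\beta\,\mu\nu)^k$.
\end{theorem}

For size $k$ and $m\ge k$, Theorem~\ref{thm:main} does not improve on the factor $k^{2k}$ of \cite{MV22}. Our last result shows that no mapping improves on it by more than a constant.

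\begin{theorem}\label{thm:sharp}
For $m\ge k\ge2$, every $(\alpha,m)$-composable core-set of size $k$ in $\R^k$ has $\alpha\ge(k-1)^{2k}\ge k^{2k}/16$.
\end{theorem}

\paragraph{Directional volume.}
The analysis in \cite{IMOR19} moves an optimal solution into the core-sets one point at a time, paying $O(k^2)$ per point. We move all $r$ points that come from the same part together, and pay $O(k/r)^2$ per point. For this we extend their directional height to a \emph{directional volume} (Section~\ref{sec:volume}). The difficulty is that the core-set must now be stable under exchanges of $r$ points for every $r$, and there are too many such exchanges to try. An interlacing argument shows that one unsuccessful greedy excursion certifies the required stability for all of them (Section~\ref{sec:alg}). The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:sharp}.

\subsection{Related Work}
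The closest works are \cite{IMOR19,IMOR20,MV22}. Anari and Vuong \cite{AV22} and Mahabadi and Vuong \cite{MV22} extended the guarantee of Local Search to strongly Rayleigh distributions, using a one-point exchange inequality from \cite{ALOVV21}. Our use of stable polynomials follows this line of work, and Lemma~\ref{lem:exchange} is a many-point analogue of that inequality. For the Greedy algorithm, \cite{IMOR19} proved the factor $2^{O(k^2)}$, and a bound of $O(k)^{3k}$ is stated in \cite{GMS23}. A guarantee in terms of $\min\{m,k\}$ is known for monotone submodular objectives \cite{MKSK13}, but it gives no multiplicative bound on the determinant.

Exchange and greedy methods that keep more points than the dimension have been analyzed for D-optimal design \cite{MSTX19,LZ20} and for volumetric spanners \cite{BMV23}. When $k=d$, our potential function is the D-optimal design objective used there.

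The proof of Theorem~\ref{thm:lower} borrows two ideas from the lower bound of \cite{IMOR20}: hiding the useful points among nearly orthogonal ones, and using very long vectors to make a subspace irrelevant.

\section{Preliminaries}\label{sec:prelim}
All point sets are finite, and $\langle P\rangle$ is the linear span of $P$. For a list $S$ of vectors, $\det(S)$ is the determinant of its Gram matrix, with $\det(\emptyset)=1$. For a subspace $H$, we write $\det(S\mid H)$ for the Gram determinant of the projections of $S$ onto $H^\perp$. Then
\begin{equation}\label{eq:chain}
\det(S\cup R)=\det(S\mid\langle R\rangle)\det(R).
\end{equation}
A surjective linear map is the projection away from its kernel, followed by an isomorphism. This gives the following.

\begin{fact}\label{fact:map}
Let $X$ be a linear map from a subspace $E$ onto an $r$-dimensional Euclidean space. There is a constant $a>0$ such that $\det(XS)=a\det(S\mid\ker X)$ for every list $S$ of $r$ vectors of $E$.
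\end{fact}

\paragraph{The Greedy algorithm.}
Greedy selects $k$ points, each time taking a point farthest from the span of the earlier ones.

\begin{theorem}[\cite{CM09}]\label{thm:greedy}
The output of Greedy on $P$ has determinant at least $\maxdet_k(P)/(k!)^2$.
\end{theorem}

\subsection{Core-sets}
As in \cite{IMOR19}, a core-set is a deterministic mapping $c$ with $c(P)\subseteq P$. It has size $s$ if $|c(P)|\le s$ for all $P$. Applying \eqref{eq:composable} to a single set gives the following.

\begin{fact}\label{fact:span}
If $c$ is $(\alpha,m)$-composable with $\alpha$ finite and $P$ spans $\R^k$, then $c(P)$ spans $\R^k$.
\end{fact}

\subsection{Stable Polynomials}
A real polynomial is \emph{stable} if it is identically zero, or if it does not vanish when all variables have positive imaginary part. We count the zero polynomial as real-rooted. We use three standard results; see \cite{Wag11} for a survey.
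\begin{enumerate}
\item[(S1)] Stability is preserved by differentiation and by setting a variable to a real number. Hence, if $f$ is stable, $x$ is real, and $\one_W$ is the indicator vector of a set of variables, then $z\mapsto f(x+z\one_W)$ is real-rooted.
\item[(S2)] (Br\"and\'en \cite{Bra07}) If $f$ is stable and multi-affine, then $f\cdot\partial_p\partial_q f\le\partial_pf\cdot\partial_qf$ at every real point, for all $p,q$.
\item[(S3)] (Hermite--Kakeya--Obreschkoff) Let $f,\tilde f$ be real univariate polynomials of degree $r$, all of whose real linear combinations are real-rooted. Then their roots $a_1\ge\dots\ge a_r$ and $\tilde a_1\ge\dots\ge\tilde a_r$ interlace. In particular, $a_{j+1}\le\tilde a_j$ for $j<r$.
\end{enumerate}
For a finite family $U$ of vectors in $\R^d$, define
\begin{equation}\label{eq:g}
g(x)=\sum_{S\subseteq U,\ |S|=k}\det(S)\prod_{p\in S}x_p .
\end{equation}
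By Cauchy--Binet, $g$ is the coefficient of $y^{d-k}$ in the determinant of the matrix $yI+\sum_p x_ppp^\intercal$. This determinant is stable, since a complex symmetric matrix with positive definite imaginary part is invertible. So $g$ is stable by (S1). For $A\subseteq U$ we write $\partial^A=\prod_{p\in A}\partial_p$.

\section{$k$-Directional Volume}\label{sec:volume}
We first reduce composability to a property of a single point set.

\begin{definition}[Directional Volume]
For a point set $P$, a subspace $H$ and an integer $r\ge0$, let $v_r(P,H)$ be the maximum of $\det(W\mid H)$ over all $r$-subsets $W\subseteq P$. It is $0$ if $|P|<r$.
\end{definition}

For $r=1$ and $\dim H=k-1$, this is the square of the $k$-directional height of \cite{IMOR19}.

\begin{definition}[Core-set for the $k$-Directional Volume]
A subset $C\subseteq P$ is a $(\gamma_1,\dots,\gamma_k)$-core-set for the $k$-directional volume of $P$ if $v_r(P,H)\le\gamma_r\,v_r(C,H)$ for every $1\le r\le k$ and every subspace $H$ of dimension $k-r$.
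\end{definition}

\begin{lemma}\label{lem:compose}
Suppose that each $c(P_i)$ is a $(\gamma_1,\dots,\gamma_k)$-core-set for the $k$-directional volume of $P_i$. Let $O$ be a set of $k$ points, partitioned into nonempty blocks $W_1,\dots,W_l$, each of which is contained in some $P_i$. Then
\[
\det(O)\le\prod_{j=1}^l\gamma_{|W_j|}\cdot\maxdet_k\Big(\bigcup_i c(P_i)\Big).
\]
\end{lemma}
\begin{proof}
Assume $\det(O)>0$. We replace the blocks in turn, keeping the determinant positive. Suppose the current solution is $W_j\cup R$, where $W_j\subseteq P_i$ and $|W_j|=r$. Then $\langle R\rangle$ has dimension $k-r$. By the hypothesis and \eqref{eq:chain}, some $r$-subset $S\subseteq c(P_i)$ satisfies $\det(W_j\cup R)\le\gamma_r\det(S\cup R)$. Replace $W_j$ by $S$. After $l$ steps, the solution lies in the union of the core-sets.
\end{proof}

\section{The Excursion Algorithm}\label{sec:alg}
This section proves Theorems~\ref{thm:main} and~\ref{thm:size}. The algorithm maintains a list $Q$ of points of $P$, in which repetitions are allowed. Let $\Phi(Q)$ be the sum of $\det(S)$ over all $\binom{|Q|}{k}$ sublists $S$ of length $k$, and let
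\[
\avg(Q)=\Phi(Q)\Big/\binom{|Q|}{k}
\]
be their average. The procedure is given in Algorithm~\ref{alg:exc}. If $P$ has rank $k'<k$, we run it with $(k',s-k+k')$ in place of $(k,s)$, and we return the empty set if $k'=0$.

\begin{algorithm}[ht]
\caption{Excursion Algorithm}\label{alg:exc}
\textbf{Input:} A point set $P$ of rank at least $k$, a size $s\ge k$, and a threshold $\theta=1+\eps>1$.\\
\textbf{Output:} A subset of $P$ with at most $s$ points.
\begin{enumerate}
\item Let $Q$ consist of the output of Greedy and $s-k$ arbitrary points of $P$.
\item Set $Q_0=Q$. For $t=1,\dots,k$:
\begin{enumerate}
\item Obtain $Q_t$ from $Q_{t-1}$ by inserting the point of $P$ that maximizes $\Phi(Q_t)$.
\item If $\avg(Q_t)\ge\theta^t\,\avg(Q)$, delete $t$ entries of $Q_t$ one by one, each time keeping $\Phi$ as large as possible. Call the result $Q$ and restart Step 2.
\end{enumerate}
\item Return the set of points of $Q$.
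\end{enumerate}
\end{algorithm}

Both theorems follow from the next guarantee for a single point set.

\begin{lemma}\label{lem:main}
The output of the algorithm is a $(\gamma_1,\dots,\gamma_k)$-core-set for the $k$-directional volume of $P$, where
\[
\gamma_r=\Big(4e^4\theta\cdot\frac sr\cdot\frac{s}{s-k+r}\Big)^r .
\]
If $s=k$, one may also take $\gamma_1=(2\theta-1)k^2$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:size}]
Assign each point of an optimal solution to a part that contains it. This gives $l\le\mu$ nonempty blocks, of sizes $k_1,\dots,k_l$. Let $h=\sum_j\frac{k_j}{k}\ln\frac{k}{k_j}\le\ln l$. Then
\begin{equation}\label{eq:entropy}
\prod_j(k/k_j)^{k_j}=e^{hk}\le\mu^k .
\end{equation}
Note that $4e^4\theta<225$ for $\eps\le1/40$. If $s=k$, then $\gamma_r\le(15k/r)^{2r}$, so Lemma~\ref{lem:compose} gives the factor $(15e^h)^{2k}\le(15m)^{2k}$. Using blocks of one point instead gives $(1+2\eps)^kk^{2k}$. This proves Theorem~\ref{thm:main}.

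For $k\le s\le2k$, we use $\frac{s}{s-k+r}\le\min\{\frac kr,\frac{s}{s-k+1}\}$ to get
\[
\gamma_r\le\Big(450\cdot\frac kr\cdot\min\Big\{\frac kr,\frac{s}{s-k+1}\Big\}\Big)^r .
\]
By Lemma~\ref{lem:compose} and \eqref{eq:entropy}, the factor is at most $(450\mu\nu)^k$. For $s>2k$, we run the algorithm with size $2k$. Since $2k/(k+1)\le2$, the factor is then at most $(900\mu)^k$.
\end{proof}

\paragraph{Running time.}
We only run the algorithm with $s\le2k$. If $|Q'|>k$, then $\avg(Q')$ is the mean of $\avg$ over the lists obtained by deleting one entry of $Q'$. Hence the deletions never decrease $\avg$, and a successful excursion of length $t$ multiplies $\avg(Q)$ by at least $\theta^t$. By Theorem~\ref{thm:greedy}, initially $\avg(Q)\ge\maxdet_k(P)/(4^k(k!)^2)$, and $\avg(Q)$ never exceeds $\maxdet_k(P)$. So there are $O(k+k\log(2k)/\log\theta)$ insertions and deletions in total. Up to sign, $\Phi(Q')$ is a coefficient of the characteristic polynomial of the Gram matrix of $Q'$, which has order at most $3k$. Each step therefore takes $|P|\cdot\mathrm{poly}(k)$ operations and needs only inner products.

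\paragraph{Single swaps are not enough.}
Let $k$ be a power of two, let $h_1,\dots,h_k\in\{\pm1\}^k$ be the columns of a Hadamard matrix, and let $T=\diag(2^{-1},\dots,2^{-k})$. Consider the $2k$ points $Te_j$ and $\frac12Th_j$. Greedy selects $Te_1,\dots,Te_k$, because in step $j$ the squared distance of $Te_j$ from the current span is $4^{-j}$, while that of any $\frac12Th_i$ is below $4^{-j}/3$. Every swap divides the determinant by $4$, so Local Search returns this set. However, the other $k$ points have a determinant that is $(k/4)^k$ times as large. Thus Theorem~\ref{thm:main} fails for Local Search already at $m=1$.

\subsection{Proof of Lemma~\ref{lem:main}}
Fix $r$, a subspace $H$ of dimension $k-r$, and an $r$-subset $W\subseteq P$ with $\det(W\mid H)>0$. Let $Q$ be the final list. We must show that $\det(W\mid H)\le\gamma_r\,v_r(Q,H)$.

We may assume that $P$ has rank at least $k$. Indeed, suppose its rank is $k'<k$, so that $r\le k'$. Let $F$ be the projection of $\langle W\rangle$ onto $H^\perp$, and let $X\colon\langle P\rangle\to F$ be the orthogonal projection. It is surjective, and its kernel has dimension $k'-r$. Moreover, $\det(XW)=\det(W\mid H)$, and $\det(XS)\le\det(S\mid H)$ for all $r$-subsets $S\subseteq P$. By Fact~\ref{fact:map}, the claim follows from the lemma for the parameters $(k',s-k+k')$ and the subspace $\ker X$. The factors for these parameters are no larger than those for $(k,s)$.

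Let $R$ be an orthonormal basis of $H$, and let $g$ be the polynomial \eqref{eq:g} of the disjoint union $U=P\sqcup R$. Let $Q=Q_0,Q_1,\dots,Q_k$ be the last, unsuccessful excursion. Let $x^t\in\mathbb{Z}_{\ge0}^U$ be the vector of multiplicities of $Q_t$, which is zero on $R$. Then $g(x^t)=\Phi(Q_t)>0$. We prove two lemmas.

\begin{lemma}\label{lem:exchange}
$\displaystyle\det(W\mid H)\le\frac{\partial^Wg(x^0)}{g(x^0)}\cdot\binom sr\,v_r(Q,H)$.
\end{lemma}

\begin{lemma}\label{lem:certificate}
$\displaystyle\frac{\partial^Wg(x^0)}{g(x^0)}\le\Big(\frac{4e^3\theta s}{s-k+r}\Big)^r$. If $s=k$ and $r=1$, the ratio is at most $(2\theta-1)k$.
\end{lemma}

Together with $\binom sr\le(es/r)^r$ and $\binom k1=k$, they imply Lemma~\ref{lem:main}.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
The derivative $\partial^{W\cup R}g$ is the constant $\det(W\cup R)=\det(W\mid H)>0$. So for any strictly positive vector $x$, we have $\partial^Ag(x)>0$ for all $A\subseteq W\cup R$. Applying (S2) to the polynomials $\partial^Ag$ shows that $A\mapsto\log\partial^Ag(x)$ is submodular on the subsets of $W\cup R$. In particular,
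\[
g(x)\cdot\det(W\mid H)\le\partial^Wg(x)\cdot\partial^Rg(x).
\]
By continuity this also holds at $x^0$. Finally, $\partial^Rg(x^0)$ is the sum of $\det(S\cup R)=\det(S\mid H)$ over the $\binom sr$ sublists $S$ of $Q$ of length $r$. Each term is at most $v_r(Q,H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
We first bound the gain of each insertion. As $g$ is multi-affine, this gain is
\[
\rho_t:=\frac{g(x^t)}{g(x^{t-1})}=1+\max_{p\in P}\frac{\partial_pg(x^{t-1})}{g(x^{t-1})}.
\]
By (S2), on the region $x\ge x^0$ the function $\partial_pg/g$ is nonincreasing in every variable. Hence $\rho_1\ge\dots\ge\rho_k$. The test in Step 2(b) failed for every $t$, and therefore
\begin{equation}\label{eq:fail}
\rho_t^{\,t}\le\rho_1\cdots\rho_t<\theta^t\,\frac{\binom{s+t}{k}}{\binom sk}=\theta^t\prod_{j=1}^t\frac{s+j}{s-k+j}.
\end{equation}
If $s=k$, this gives $\rho_1-1<\theta(k+1)-1\le(2\theta-1)k$, which is the second assertion. In general, for $j\le r$ we have $s+j\le2s$ and $s-k+j\ge\frac jr(s-k+r)$. Using $t!\ge(t/e)^t$ in \eqref{eq:fail}, we obtain
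\begin{equation}\label{eq:rho}
\rho_t\le\frac{rL}{t}\quad\text{for }1\le t\le r,\qquad\text{where }L=\frac{2e\theta s}{s-k+r}.
\end{equation}

Next, we follow the set $W$ along the excursion. The polynomial $f_t(z)=g(x^t+z\one_W)$ has degree at most $r$, nonnegative coefficients and a positive constant term. It is real-rooted by (S1), so
\[
f_t(z)=g(x^t)\prod_{j=1}^r(1+\sigma_{t,j}z),\qquad\sigma_{t,1}\ge\dots\ge\sigma_{t,r}\ge0 .
\]
Comparing the coefficients of $z$ and of $z^r$ gives
\begin{equation}\label{eq:coeff}
\sum_{j=1}^r\sigma_{t-1,j}=\sum_{w\in W}\frac{\partial_wg(x^{t-1})}{g(x^{t-1})}\le r\rho_t,
\qquad
\prod_{j=1}^r\sigma_{0,j}=\frac{\partial^Wg(x^0)}{g(x^0)} .
\end{equation}

\begin{claim}\label{clm:interlace}
For $1\le t\le k$ and $1\le j<r$, we have $\sigma_{t-1,j+1}\le\sigma_{t,j}$.
\end{claim}
\begin{proof}
Write $x^t=x^{t-1}+e_p$. Since $g$ is affine in $x_p$, for all real $a,b$ we have
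\[
af_{t-1}(z)+bf_t(z)=
\begin{cases}
(a+b)\,g\big(x^{t-1}+\tfrac{b}{a+b}e_p+z\one_W\big)&\text{if }a+b\ne0,\\[2pt]
b\,\partial_pg(x^{t-1}+z\one_W)&\text{if }a+b=0 .
\end{cases}
\]
Both expressions are real-rooted by (S1). The linear map $f\mapsto z^rf(-1/z)$ preserves real-rootedness of polynomials of degree at most $r$, and it sends $f_t$ to $g(x^t)\prod_j(z-\sigma_{t,j})$. The claim now follows from (S3).
\end{proof}

Applying the claim $t-1$ times, and then using \eqref{eq:coeff} and \eqref{eq:rho}, we get for $1\le t\le r$
\[
\sum_{j=t}^r\sigma_{0,j}\le\sum_{j=1}^{r-t+1}\sigma_{t-1,j}\le\frac{r^2L}{t}.
\]
Multiplying by $2t$ and summing over $t$ gives $\sum_jj(j+1)\sigma_{0,j}\le2r^3L$. By the AM--GM inequality,
\[
(r!)^2\prod_{j=1}^r\sigma_{0,j}\le(2r^2L)^r .
\]
Hence $\prod_j\sigma_{0,j}\le(2e^2L)^r$, which by \eqref{eq:coeff} is the first assertion.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
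In this section we prove Theorem~\ref{thm:lower}. Fix $k$ and $s$. As in the upper bound, we treat individual point sets first and then compose them.

\begin{definition}[Hard Set]
Let $1\le r\le D\le k$. A point set $G$ spanning $\R^D$ is $(r,\gamma)$-hard if, for every spanning subset $C\subseteq G$ with $|C|\le D+s-k$, there is a subspace $H_C$ of dimension $D-r$ such that $v_r(G,H_C)\ge\gamma\,v_r(C,H_C)$.
\end{definition}

Every spanning set is $(r,1)$-hard. We need the following two lemmas.

\begin{lemma}\label{lem:stack}
Let $k=k_1+\dots+k_l$ with all $k_i\ge1$, and let $D_i=k_1+\dots+k_i$. Suppose that for each $i$ there is a $(k_i,\gamma_i)$-hard set in $\R^{D_i}$, where $\gamma_i>0$. Then every $(\alpha,l)$-composable core-set of size $s$ in $\R^k$ has $\alpha\ge\prod_i\gamma_i$.
\end{lemma}

\begin{lemma}\label{lem:hard}
For every $\beta\ge1$ there are $k_0$ and $0<\kappa\le1$ such that the following holds. If $k\ge k_0$, $\sqrt k\le D\le k$, $1\le r\le D$ and $k\le s\le\max\{k,4^r\}^\beta$, then $\R^D$ contains an $(r,\gamma)$-hard set with
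\[
\gamma^{1/r}=\kappa\cdot\frac Dr\cdot\max\Big\{1,\frac{D}{s-k+2r}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\alpha\ge1$ and $\mu\nu\le k^2$, we may assume $k\ge k_0$. Split $k$ into $\mu$ integers $k_i$ with $k/(2\mu)\le k_i\le2k/\mu$. Then $2^{k/m}\le4^{k_i}$. So whenever $D_i\ge\sqrt k$, Lemma~\ref{lem:hard} gives a hard set with
\[
\gamma_i^{1/k_i}\ge\kappa\Big(\frac{D_i}{k}\Big)^2\,\frac\mu2\,\max\Big\{1,\frac{k}{s-k+4k/\mu}\Big\}\ge\frac{\kappa}{12}\Big(\frac{D_i}{k}\Big)^2\mu\nu .
\]
For the last step, if $s\ge2k$ then $\nu\le2$, and otherwise $s-k\le s/\nu\le2k/\nu$ and $4k/\mu\le4k/\nu$.

For the remaining indices we take $\gamma_i=1\ge(\mu\nu/k^2)^{k_i}$. The corresponding $k_i$ sum to less than $\sqrt k$. Since $\prod_i(D_i/k)^{k_i}\ge k!/k^k\ge e^{-k}$ and $k^{2\sqrt k}\le e^{2k}$, Lemma~\ref{lem:stack} gives $\alpha\ge(\kappa\mu\nu/(12e^4))^k$.
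\end{proof}

\subsection{Proof of Lemma~\ref{lem:stack}}
Let $c$ be the core-set. For a subspace $E\subseteq\R^k$, abbreviate $v(P,E)=v_{k-\dim E}(P,E)$. We construct sets $P_l,\dots,P_1$, in this order, each of which spans $\R^k$. We also construct subspaces $\R^k=E_l\supset\dots\supset E_0=\{0\}$ with $\dim E_i=D_i$. Put
\[
A_i=\bigcup_{j>i}P_j,\qquad C_i=\bigcup_{j>i}c(P_j),\qquad\Gamma_i=\prod_{j>i}\gamma_j .
\]
We maintain the invariant
\begin{equation}\label{eq:inv}
v(A_i,E_i)\ge\Gamma_i\,v(C_i,E_i)>0 .
\end{equation}
For $i=l$ both volumes equal $1$, and the case $i=0$ proves the lemma.

Suppose \eqref{eq:inv} holds for some $i\ge1$, and let $r=k_i$. Let $G\subset E_i$ be an isometric copy of the $(r,\gamma_i)$-hard set. Choose $B\subseteq C_i$ that is a basis modulo $E_i$. For a large scalar $M\ge1$, let
\[
P_i=MG\cup B .
\]
By Fact~\ref{fact:span}, $c(P_i)$ spans $\R^k$, so it contains all $k-D_i$ points of $B$. Thus $c(P_i)=MC\cup B$, where $C\subseteq G$ spans $E_i$ and $|C|\le D_i+s-k$. Set $E_{i-1}=H_C$.

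For $r$ vectors $S$ in $E_i$ and any $k-D_i$ vectors $T$, identity \eqref{eq:chain} gives
\[
\det(S\cup T\mid E_{i-1})=\det(S\mid E_{i-1})\det(T\mid E_i).
\]
Consequently,
\[
v(A_{i-1},E_{i-1})\ge V:=M^{2r}\,v_r(G,H_C)\,v(A_i,E_i)>0 .
\]
Now take any $k-D_{i-1}$ points of $C_{i-1}=MC\cup C_i$, and split them into $S\subseteq MC$ and $T\subseteq C_i$. We bound $\det(S\cup T\mid E_{i-1})$ in three cases.
\begin{itemize}
\item If $|S|>r$, it is zero, because $E_i/E_{i-1}$ has dimension $r$.
\item If $|S|=r$, it is at most $M^{2r}\,v_r(C,H_C)\,v(C_i,E_i)\le V/\Gamma_{i-1}$.
\item If $|S|<r$, Hadamard's inequality bounds it by $KM^{2r-2}$, where $K$ depends only on $k$, $G$ and $C_i$.
\end{itemize}
The set $C$ may depend on $M$, but it takes only finitely many values, and we fix $H_C$ in advance for each of them. So $V/M^{2r}$ is bounded away from zero, and for large $M$ the third bound is also at most $V/\Gamma_{i-1}$. Finally, $v(C_{i-1},E_{i-1})>0$ because $c(P_i)$ spans $\R^k$. This proves \eqref{eq:inv} for $i-1$.\qed

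\subsection{Proof of Lemma~\ref{lem:hard}}
We use the following test. Suppose that for every admissible $C$ there is a linear map $X\colon\R^D\to\R^r$ that sends some $r$ points of $G$ to an orthonormal basis, and satisfies $\|Xp\|^2\le\eta$ for all $p\in C$. Then $G$ is $(r,\eta^{-r})$-hard. This follows from Fact~\ref{fact:map} and Hadamard's inequality, with $H_C=\ker X$.

Let $u=s-k+2r$. The first claim below proves the lemma when $D\ge3u$, and the second proves it when $D<3u$.

\begin{claim}\label{clm:small}
If $D\ge3u$, there is an $(r,\gamma)$-hard set in $\R^D$ with $\gamma^{1/r}=D^2/(18ru)$.
\end{claim}
\begin{proof}
Let $\ell=\lfloor(D+u)/(2u)\rfloor\ge2$, so that $u(2\ell-1)\le D\le3u\ell$. Let $T$ be an orthogonal $u\times u$ matrix with $T_{ij}^2\le2/u$ for all $i,j$. One example is the Hartley matrix, $T_{ij}=u^{-1/2}(\cos\frac{2\pi ij}{u}+\sin\frac{2\pi ij}{u})$.

Take a vector space with basis $a_{i,t},b_{i,t}$, for $1\le i\le u$ and $1\le t\le\ell$, and form its quotient by the $u$ independent relations
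\begin{equation}\label{eq:rel}
\sum_ta_{i,t}=\sum_jT_{ij}\sum_tb_{j,t}\qquad(1\le i\le u).
\end{equation}
Every nonzero combination of these relations involves at least $2\ell\ge4$ basis vectors, so the basis vectors have distinct images. The quotient has dimension $u(2\ell-1)$. Embed it in $\R^D$, and let $G$ consist of the $2u\ell$ images together with a basis $Z$ of the orthogonal complement. Then $|G|=D+u$.

An admissible $C$ contains $Z$ and omits at least $2r$ points of $G$. So it omits $r$ of the $a$'s or $r$ of the $b$'s. Since $T$ is orthogonal, \eqref{eq:rel} is equivalent to the same system with $a,b$ interchanged and $T$ transposed. We may therefore assume that $C$ omits $a_{i_1,t_1},\dots,a_{i_r,t_r}$. Define
\[
Xa_{i_h,t_h}=e_h\quad(1\le h\le r),\qquad Xb_{j,t}=\frac1\ell\sum_{h=1}^rT_{i_hj}\,e_h ,
\]
and let $X$ vanish on $Z$ and on the other $a$'s. Both sides of the $i$-th relation are mapped to $\sum_{h:\,i_h=i}e_h$, so $X$ is well defined on $\R^D$. Every $p\in C$ satisfies $\|Xp\|^2\le2r/(u\ell^2)\le18ru/D^2$.
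\end{proof}

\begin{claim}\label{clm:large}
Under the hypotheses of Lemma~\ref{lem:hard}, there is an $(r,\gamma)$-hard set in $\R^D$ with $\gamma^{1/r}=D/(\lambda r)$, where $\lambda\ge4$ depends only on $\beta$.
\end{claim}
\begin{proof}
Let $\eta=\lambda r/D$. We may assume $\eta<1$, since otherwise any spanning set works. In particular, $r<D/4$.

It is enough to find $s+1$ orthonormal $r$-tuples such that every vector in one tuple has squared projection at most $\eta$ onto the span of any other tuple. Such tuples are disjoint. Let $G$ be their union, together with a basis of the orthogonal complement of their span. An admissible $C$ has at most $s$ points, so it avoids one tuple, and the projection onto the span of that tuple passes the test.

Suppose first that $s\le4^{\beta r}$. Choose the tuples independently and uniformly at random. The squared projection of a fixed unit vector onto a random $r$-dimensional subspace exceeds $\lambda r/D$ with probability at most $\exp(\frac r2(1-\lambda+\ln\lambda))$ \cite[Lemma 2.2]{DG03}. There are at most $r(s+1)^2\le128^{\beta r}$ events to avoid, so a union bound succeeds when $\lambda$ is large in terms of $\beta$.

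Otherwise $s\le k^\beta$. Let $b=\lceil3\beta\rceil$, and let $q$ be a prime with $D/4\le q\le D/2$. As $q\ge\sqrt k/4$, for large $k_0$ we have $q>b+1$ and $q^b>s$. For each of the $q^b$ polynomials $f(y)=f_2y^2+\dots+f_{b+1}y^{b+1}$ over $\mathbb{F}_q$, take the tuple
\[
w_{f,a}=q^{-1/2}\big(e^{2\pi\mathrm{i}(f(y)+ay)/q}\big)_{y\in\mathbb{F}_q}\in\mathbb{C}^q\cong\R^{2q}\subseteq\R^D,\qquad 0\le a<r .
\]
Each tuple is orthonormal, since $r<q$. Weil's bound \cite{Wei48} states that $|\sum_ye^{2\pi\mathrm{i}F(y)/q}|\le(n-1)\sqrt q$ for every polynomial $F$ over $\mathbb{F}_q$ of degree $1\le n<q$. So vectors from different tuples have inner product at most $b/\sqrt q$ in absolute value. The squared projections are thus at most $rb^2/q\le4b^2r/D$, and any $\lambda\ge4b^2$ works.
\end{proof}

\section{A Sharp Bound for Size $k$}\label{sec:sharp}
In this section we prove Theorem~\ref{thm:sharp}. Let $c$ be an $(\alpha,k)$-composable core-set of size $k$ in $\R^k$. We present it with sets of $k+1$ points and record which point it drops.

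Fix an integer $N\ge1$ and a real $M>1$. Let $\Delta$ be the finite set of probability vectors in $\R^k$ whose entries are multiples of $1/N$. For $\lambda\in\Delta$ and a tuple $n=(n_1<\dots<n_k)$ of positive integers, define
\[
P(n,\lambda)=\diag(M^{n_1},\dots,M^{n_k})\cdot\{\lambda,\ \lambda-e_1,\dots,\lambda-e_k\}.
\]
These $k+1$ points span $\R^k$. Up to scaling, their only linear relation comes from $\sum_j\lambda_j(\lambda-e_j)=0$. By Fact~\ref{fact:span}, $c$ drops exactly one point, and it is the image of $\lambda-e_j$ for some $j$ with $\lambda_j>0$. Denote this index by $\chi_n(\lambda)$.

The tuple $n$ is thus colored by one of finitely many functions $\chi_n\colon\Delta\to\{1,\dots,k\}$. By Ramsey's theorem, there are integers $a_1<b_1<\dots<a_k<b_k$ all of whose $k$-subsets receive the same color $\chi$. Since $\chi(e_j)=j$, we can define
\[
\tau_j=\min\{\lambda_j:\ \lambda\in\Delta,\ \chi(\lambda)=j\}\ge1/N .
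\]
Let $\lambda^j$ attain this minimum, and let $\omega_j=\max\{\tau_j,1-\tau_j\}$.

\begin{lemma}\label{lem:tau}
$\displaystyle\prod_j\omega_j\ge\Big(\frac{k-1}{1+2k/N}\Big)^k\prod_j\tau_j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $P_j=P(n^j,\lambda^j)$, where $n^j$ is $(a_1,\dots,a_k)$ with $a_j$ replaced by $b_j$. To compare determinants, divide the $i$-th coordinate of every point by $M^{b_i}$, for each $i$. This multiplies the determinants of all $k$-subsets by the same number.

After this scaling, all coordinates of a point of $P_j$, other than the $j$-th, are at most $1/M$ in absolute value. The $j$-th coordinate is $\tau_j$ for every point of $c(P_j)$, and $\tau_j-1$ for the dropped point. Therefore
\[
\maxdet_k\Big(\bigcup_jc(P_j)\Big)\le\prod_j\tau_j^2+O_k(1/M),\qquad
\maxdet_k\Big(\bigcup_jP_j\Big)\ge\prod_j\omega_j^2-O_k(1/M).
\]
The numbers $\tau_j$ may depend on $M$, but we always have $\prod_j\tau_j\ge N^{-k}$. Applying Lemma~\ref{lem:tau} and letting $M\to\infty$, and then $N\to\infty$, gives $\alpha\ge(k-1)^{2k}$. Finally, $(1-1/k)^{2k}\ge1/16$ for $k\ge2$.
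\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
We have $\sum_j\tau_j<1+k/N$. Otherwise the numbers $\tau_j-1/N$, which are nonnegative multiples of $1/N$, would sum to at least $1$. Then some $\lambda\in\Delta$ would satisfy $\lambda_j<\tau_j$ for all $j$, which is impossible for $j=\chi(\lambda)$. Using $\omega_j\ge1/2$ and the AM--GM inequality, we get
\[
\Big(1+\frac{2k}{N}\Big)\omega_j\ge1-\tau_j+\frac kN\ge\sum_{i\ne j}\tau_i\ge(k-1)\prod_{i\ne j}\tau_i^{1/(k-1)} .
\]
Multiplying over $j$ proves the lemma.
\end{proof}

\section{Conclusion}
Replacing single swaps by greedy excursions improves the guarantee for core-sets of size $k$ from $O(k)^{2k}$ to $O(\min\{m,k\})^{2k}$. The same algorithm attains the optimal factor, up to $2^{O(k)}$, for every number of parts and every polynomial size. We have not optimized the constants in the base or evaluated the algorithm experimentally, and our lower bounds are proved for deterministic mappings. It would be interesting to find the exact base of the exponential for a fixed number of parts, starting with $m=2$.

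\end{document}
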